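\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\calS}{\mathcal S}
\newcommand{\Z}{\mathbb Z}
\newcommand{\imp}{\operatorname{imp}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\rk}{\operatorname{rk}}

\title{How Many Voters Does a Sparse Multi-Crossing Graph Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An election with ordered voters implements the graph on its candidates whose edges are the pairs that
change their relative order more than once. We determine, up to a factor of $m^{o(1)}$, how many voters are
needed to implement all $m$-vertex graphs of maximum degree at most $d$. For $d\le 4$ a constant number
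suffices. For each fixed $d\ge5$ the answer is $m^{1/2-2/d+o(1)}$, and almost all $d$-regular graphs need
this many voters. More generally, the answer is $\sqrt d\,m^{1/2-2/d+o(1)}$ uniformly for $4\le d<m$.
The upper bound for fixed $d$ combines matroid partition with linear equations modulo a power of two.
The lower bounds rest on a compression theorem for single-crossing elections: for every $\gamma>0$, the
matrices recording which candidates are ranked above which thresholds are described, apart from a known
$\varepsilon$-fraction of their entries, by only $2^{O(\varepsilon^{-2-\gamma})}$ templates.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that the members of a parliament, seated from left to right, each rank a long list of budget
proposals. If the seating explains their opinions perfectly, then any two proposals split the chamber into
a left part that favors one of them and a right part that favors the other. Such an election is called
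{\em single-crossing}. In practice there will be exceptions: for some pairs of proposals, the two wings may
agree with each other and disagree with the center.

\citet{CEL} proposed to record these exceptions in a graph, the {\em multi-crossing graph} of the election.
They showed that every graph on $m$ vertices arises from an election with $2m+1$ voters, and asked how many
voters are really needed. Their motivation was to understand elections that are {\em nearly}
single-crossing. A natural case is therefore the one in which each candidate takes part in few exceptions,
that is, the graph has small maximum degree.

One might expect a few voters to suffice for such graphs. This is what happens for majority graphs: two
voters realize any matching, so $2d+2$ voters realize any oriented graph of maximum degree $d$. Three voters
also realize any matching as a multi-crossing graph. However, such profiles cannot simply be concatenated,
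because a pair that is not an edge may cross only once in the whole election. We show that this restriction
is harmless up to degree four, and that from degree five onward it forces polynomially many voters.

\smallskip
\noindent{\bf Our Contribution\ }\\
Let $\imp(G)$ be the least number of voters in an election whose multi-crossing graph is $G$. Let $N(m,d)$
be the maximum of $\imp(G)$ over all $m$-vertex graphs of maximum degree at most $d$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] $N(m,4)$ is bounded by an absolute constant.
\item[(b)] For every fixed $d\ge5$,
\[
N(m,d)=m^{\frac12-\frac2d+o(1)} .
\]
Moreover, a uniformly random $d$-regular graph $G$ on $m$ vertices, with $dm$ even, satisfies
$\imp(G)=m^{1/2-2/d+o(1)}$ with probability tending to $1$.
\item[(c)] For every $\delta>0$, all sufficiently large $m$, and all $d$ with $4\le d<m$,
\[
\sqrt d\;m^{\frac12-\frac2d-\delta}\;\le\; N(m,d)\;\le\;\sqrt d\;m^{\frac12-\frac2d+\delta}.
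\]
Also, $N(m,d)=O(\sqrt{dm})$ for all $d\ge1$, with an absolute implied constant.
\end{itemize}
\end{theorem}

For instance, the exponents for degrees $5$, $6$ and $8$ are $1/10$, $1/6$ and $1/4$.

For the upper bounds (Sections~\ref{sec:covers} and~\ref{sec:upper}) we let blocks of candidates pass
through one another, and we rearrange each block between these meetings so that many edges can be created
in parallel. For fixed $d\ge5$, each candidate behaves like a straight line on each of many scales. A line
has two parameters, so one scale can align two forests, which hold about a $4/d$ fraction of the edges.
This accounts for the exponent $\frac12(1-\frac4d)$.

For the lower bounds (Sections~\ref{sec:templates} and~\ref{sec:lower}) we must show that arbitrary
elections do no better than this construction, although they have far more freedom than straight lines.
Our main tool, Theorem~\ref{thm:templates}, says that the extra freedom is negligible when positions are
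measured with an average error slightly above $\sqrt m$.

\smallskip
\noindent{\bf Related Work\ }\\
The closest work is that of \citet{CEL}. Besides the linear upper bound, they implement trees, even cycles
and permutation graphs with three voters, and they use a Ramsey argument to show that some $m$-vertex graphs
need $\Omega(\log\log m)$ voters. That argument does not apply to graphs of bounded degree, which have
independent sets of linear size. Comparing the number of graphs with the number of elections gives
$\Omega(m/\log m)$ for unrestricted graphs, but only a constant for graphs of fixed degree.
The complexity of measuring how far an election with ordered voters is from being single-crossing is
studied by \citet{LPE}. The analogous implementation problem for majority graphs goes back to
\citet{mcgarvey}, and its worst case was determined by \citet{stearns} and \citet{EM}.

Our lower bounds follow a counting strategy from graph drawing, which shows that graphs of bounded degree
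can have large geometric thickness and slope number \citep{BMW,PP}. For slope number, too, the argument
starts to work at degree five. Those proofs count sign patterns of polynomials. This tool is not available
here, because the candidates in a single-crossing election trace out pseudolines, which need not be
straight. Indeed, a construction of \citet{FPS} yields $2^{\Omega(k^{4/3})}$ above--below patterns between
$k$ points and $k$ pseudolines, against $2^{O(k\log k)}$ for lines. Exact encodings of pseudoline
arrangements by hierarchical cuttings were given by \citet{CCILO}. Our encoding also uses cuttings, but it is
approximate, and its templates do not depend on the size of the arrangement. Other borrowed ideas are
credited where they are used.

\section{Preliminaries}\label{sec:prelim}
We write $[s]=\{1,\dots,s\}$. Logarithms are binary. An event holds {\em with high probability} if its
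probability tends to $1$ as $m\to\infty$.

\smallskip
\noindent{\bf Elections\ }
A {\em vote} is a linear order on a set of $m$ candidates, and $\pos_t(u)\in[m]$ is the position of
candidate $u$ in vote $v_t$, with position $1$ at the top. An {\em election}, or {\em profile}, is a list
$(v_1,\dots,v_n)$ of votes. A pair of candidates {\em crosses} at step $t$ if $v_t$ and $v_{t+1}$ order it
differently. The profile is {\em single-crossing} if no pair crosses more than once. It {\em implements}
the graph on the candidates whose edges are the pairs that cross at least twice. Repeating a vote does not
change this graph, so $G$ can be implemented with any number $n\ge\imp(G)$ of voters. Deleting candidates
shows that $\imp$ does not increase when we pass to an induced subgraph.

\smallskip
\noindent{\bf Graphs and Matroids\ }
For a set $Y$ of edges of a multigraph, $\rk(Y)$ is the largest size of a forest contained in $Y$.
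We use three published results.
\begin{itemize}
\item[(F1)] The edge sets that are unions of two forests are the independent sets of a matroid, whose rank
function is $\rk_2(Z)=\min_{Y\subseteq Z}\bigl(|Z\setminus Y|+2\rk(Y)\bigr)$
\citep[Chapter~42]{schrijver}.
\item[(F2)] If every subset $Z$ of a matroid has rank at least $|Z|/L$, then the ground set can be
partitioned into $L$ independent sets \citep{edmonds}.
\item[(F3)] For fixed $d$ and large $m$ with $dm$ even, there are at least $(m/3d)^{dm/2}$ labeled
$d$-regular graphs on $m$ vertices \citep[Lemma~2]{BMW}.
\end{itemize}

\section{Single-Crossing Covers}\label{sec:covers}
All our implementations start from a single-crossing profile and add local swaps. This idea is due to
\citet{CEL}; we need the following variant.

\begin{definition}
A {\em cover} of a graph $G$ is a single-crossing profile over its vertices such that the endpoints of
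each edge occupy consecutive positions in some vote.
\end{definition}

\begin{lemma}\label{lem:cover}
If $G$ has a cover with $n$ votes, then $\imp(G)\le4n$.
\end{lemma}
\begin{proof}
Given a vote $v$ of the cover, obtain $v'$ from $v$ by swapping every edge that occupies positions
$2i-1,2i$ for some $i$. Obtain $v''$ from $v$ in the same way, using positions $2i,2i+1$. Replace $v$ by
$v,v',v'',v$. A non-edge is ordered identically in these four votes, so it still crosses at most once
overall. An edge whose endpoints are consecutive in $v$ crosses twice within them.
\end{proof}

The next lemma schedules swaps in parallel, using the decomposition of a poset by height \citep{mirsky}.
For a vote $v$ and a set $D$ of pairs, let $v^D$ be the tournament obtained from $v$ by reversing the pairs
in $D$.

\begin{lemma}\label{lem:height}
Let $v$ be a vote, and let $Q$ be a partially ordered set of pairs such that $v^D$ is a linear order for
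every down-set $D\subseteq Q$. If $F\subseteq Q$ contains no chain with more than $h$ elements, then there
are down-sets $D_1\subseteq\dots\subseteq D_h$ such that every pair in $F$ is consecutive in some $v^{D_i}$.
\end{lemma}
\begin{proof}
The height of $f\in F$ is the largest size of a chain in $F$ with top element $f$. Let $D_i$ be the down-set
generated by the members of $F$ of height at most $i$. If $f$ has height $i$, then it is maximal in $D_i$,
so $D_i\setminus\{f\}$ is also a down-set. The linear orders $v^{D_i}$ and $v^{D_i\setminus\{f\}}$ disagree
only on $f$. Hence no candidate lies between the two members of $f$.
\end{proof}

We now describe how blocks of candidates pass through one another. Below, $k_j(u)$ is the sorting key that
$u$ uses when its block meets block $j$. Integer vectors are compared lexicographically.

\begin{lemma}\label{lem:blocks}
Let $X_1,\dots,X_q$ be a partition of the vertices of $G$ into independent sets, and let $h\ge1$. Suppose
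that each vertex $u$ has keys $k_1(u),\dots,k_q(u)\in\Z^r$ with the following properties.
\begin{itemize}
\item[(K1)] For each $i$ there is a single-crossing profile $(\sigma_{i1},\dots,\sigma_{iq})$ over $X_i$ in
which $\sigma_{ij}$ lists $X_i$ in nondecreasing order of $k_j$.
\item[(K2)] For all $i<j$, distinct edges $xy$ with $x\in X_i$, $y\in X_j$ have distinct pairs
$(k_j(x),k_i(y))$, and the vector $k_i(y)-k_j(x)$ takes at most $h$ values on these edges.
\end{itemize}
Then $\imp(G)\le4q^2h$.
\end{lemma}
\begin{proof}
Stack the blocks in the order $X_1,\dots,X_q$, with $X_i$ ordered by $\sigma_{i1}$. Exchange pairs of blocks
in the order $(1,2),(1,3),\dots,(1,q),(2,3),\dots,(q-1,q)$. When the turn of $(i,j)$ comes, $X_i$ is
immediately above $X_j$. At that moment we reorder $X_i$ by $\sigma_{ij}$ and $X_j$ by $\sigma_{ji}$, and
call the resulting vote $v$.

Let $Q=X_i\times X_j$. Put $(x,y)\preceq(x',y')$ if $x'$ is weakly above $x$ and $y'$ is weakly below $y$
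in $v$. Reversing a down-set creates no cyclic triple: it just interleaves the two blocks. Along an
increasing chain of edges, $k_j(x)$ weakly decreases and $k_i(y)$ weakly increases, and by (K2) at least one
of them changes at each step. Thus $k_i(y)-k_j(x)$ strictly increases, and the chain has at most $h$
elements. By Lemma~\ref{lem:height}, we can pass from $v$ to $v^Q$ through $h$ intermediate votes, crossing
each pair in $Q$ once, so that each edge between the blocks is consecutive in one of these votes.

List the intermediate votes of all exchanges. A pair from different blocks crosses at most once. Each block
meets the other blocks in increasing order of their indices, so by (K1) a pair within a block also crosses
at most once. We obtain a cover with at most $q^2h$ votes, and Lemma~\ref{lem:cover} applies.
\end{proof}

\section{Implementations with Few Voters}\label{sec:upper}

\subsection{Two Simple Constructions}
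We begin with degree four, which illustrates the use of keys. Reducing degree four to two problems of degree
two is also the idea behind a bound on geometric thickness by \citet{DEK}.

\begin{proposition}\label{prop:four}
Every graph of maximum degree at most $4$ can be implemented with $O(1)$ voters.
\end{proposition}
\begin{proof}
Color the vertices greedily with $q=17$ colors so that vertices at distance at most two get different
colors, and let $X_1,\dots,X_q$ be the color classes. The neighbors of a vertex $u$ lie in distinct classes.
Hence there is an $s(u)\in[q]$ such that at most two neighbors lie in classes $j\le s(u)$ and at most two
lie in classes $j>s(u)$. Split $u$ into two vertices $u^-$ and $u^+$, which receive the edges to the former
and the latter neighbors, respectively.

The resulting graph is a disjoint union of paths and cycles. So its vertices have an injective numbering
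$\varphi$ in which adjacent vertices differ by at most $2$. Put $k_j(u)=(s(u),\varphi(u^-))$ for $j\le s(u)$,
and $k_j(u)=(s(u),\varphi(u^+))$ for $j>s(u)$. Two vertices of a class with different values of $s$ never
cross, and two with the same value cross at most once. This gives (K1). On edges, the first coordinate of
the key difference takes at most $2q$ values and the second takes at most $5$. Since $\varphi$ is injective,
(K2) holds with $h=10q$.
\end{proof}

For large degrees a random initial vote is good enough. The argument adapts the random-order bounds for
book embeddings and queue layouts \citep{malitz,DW}.

\begin{proposition}\label{prop:sqrt}
$N(m,d)=O(\sqrt{dm})$ for all $d\ge1$.
\end{proposition}
\begin{proof}
Take a uniformly random vote $v$ and identify vertices with their positions. Order the set $Q$ of all pairs
$(i,j)$, $i<j$, coordinatewise. For $i<j<k$ we have $(i,j)\prec(i,k)\prec(j,k)$, and reversing an initial
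segment of this chain keeps the triple transitive. So Lemma~\ref{lem:height} applies. Put
$\ell=\lceil8\sqrt{dm}\rceil$. By Lemmas~\ref{lem:cover} and~\ref{lem:height}, it suffices to find a $v$ for
which every chain of edges has at most $8\ell$ elements. Every chain has fewer than $2m$ elements, so we may
assume $\ell\le m/4$.

A chain of $2\ell$ pairs contains $\ell$ pairs whose first coordinates are all distinct, or $\ell$ pairs whose
second coordinates are all distinct. These pairs form a forest, since a cycle repeats both a first and a
second coordinate. Revealing the vertices at the positions of a fixed such forest, tree by tree, shows
that all its pairs are edges with probability at most $(d/(m-2\ell))^\ell\le(2d/m)^\ell$. There are at most
$\binom{m+\ell}{\ell}^2\le(2\mathrm em/\ell)^{2\ell}$ chains of $\ell$ pairs. Hence a chain of $2\ell$ edges
exists with probability at most $(8\mathrm e^2dm/\ell^2)^\ell<1$.
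\end{proof}

\subsection{The General Construction}
Fix integers $d\ge4$ and $R\ge2$, and put
\[
L=dR+1,\qquad \Lambda=LR,\qquad \theta=\frac{4(R-1)}{dR+1}.
\]
In this subsection, `bounded' means bounded by a function of $d$ and $R$, and implied constants may depend
on $d$ and $R$.

\begin{theorem}\label{thm:upper}
Every $m$-vertex graph $G$ of maximum degree at most $d$ satisfies $\imp(G)=O(m^{(1-\theta)/2}\log m)$.
\end{theorem}

Since $\theta\to4/d$ as $R\to\infty$, this gives $N(m,d)\le m^{1/2-2/d+o(1)}$ for fixed $d$.
We first cover the edges evenly by simple subgraphs, one for each coordinate of the keys. A covering of
this general kind is used by \citet{AC} to construct universal graphs.

\begin{lemma}\label{lem:forests}
The vertices of $G$ can be partitioned into parts of size at most $L$ so that the following holds. Let $G'$
be the multigraph obtained by contracting each part to a node and discarding the edges inside parts. Then
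there are pairs $(F_\ell,F'_\ell)$, $\ell\in[\Lambda]$, of edge-disjoint forests in $G'$ whose trees have
bounded size, such that each edge of $G'$ lies in $F_\ell\cup F'_\ell$ for exactly $\theta\Lambda$ values
of $\ell$.
\end{lemma}
\begin{proof}
Let $\kappa=L/(2R)=d/2+1/(2R)$, and let $e(S)$ be the number of edges inside a vertex set $S$. Choose a
partition maximizing $\sum_S\bigl(e(S)-\kappa(|S|-1)\bigr)$, where the sum is over its parts. Splitting a
part into singletons does not increase the sum. Hence $\kappa(|S|-1)\le e(S)\le d|S|/2$, which gives
$|S|\le L$. Merging parts does not increase the sum either, so any $t\ge1$ nodes of $G'$ span at most
$\kappa(t-1)$ edges. Thus $|Y|\le\kappa\rk(Y)$ for every edge set $Y$ of $G'$. As $\kappa\ge2$, fact (F1) gives
\[
\rk_2(Z)\ge 2|Z|/\kappa=4R|Z|/L\qquad\text{for every edge set $Z$ of $G'$.}
\]
Replace each element of the matroid in (F1) by $4R$ parallel elements and apply (F2). An independent set
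contains at most one copy of each element. So we obtain $L$ pairs of edge-disjoint forests such that each
edge appears in exactly $4R$ pairs.

Root all their trees, and let the depth of an edge be the depth of its lower endpoint. Replace each pair by
$R$ pairs, where the $\rho$-th is obtained by deleting from both forests the edges whose depth is congruent
to $\rho$ modulo $R$. Each edge now appears in $4R(R-1)=\theta\Lambda$ of the $\Lambda$ pairs. The new trees
have height less than $R$ and maximum degree at most $dL$, so their size is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $m\ge2$ and apply Lemma~\ref{lem:forests}. We regard all forests as spanning, so that isolated nodes
count as trees. Call an edge of $G$ {\em inner} if it lies inside a part. Call $\ell\in[\Lambda]$
{\em active} for an edge if the edge is inner or lies in $F_\ell\cup F'_\ell$. Every edge has at least
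$\theta\Lambda$ active indices. The {\em type} of an edge records whether it is inner and which of the
$2\Lambda$ forests contain it.

\smallskip
\noindent{\em Step 1: blocks.}
Say that two vertices conflict if their distance in $G$ is at most two, or if their nodes lie in a common
tree of one of the forests. The conflict graph has bounded degree, so it has a proper coloring with a
bounded number of colors. Refine the color classes by recording, for each vertex $u$, the set of pairs
(color of $w$, type of $uw$) over all neighbors $w$ of $u$. The neighbors of a vertex have distinct colors.
We therefore obtain a bounded number of classes $X_1,\dots,X_q$ such that:
\begin{itemize}
\item[(i)] each class is independent, and each vertex has at most one neighbor in each class;
\item[(ii)] in each forest, the nodes of distinct vertices of a class lie in distinct trees;
\item[(iii)] all edges between two given classes have the same type.
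\end{itemize}

\noindent{\em Step 2: linear forms.}
For $\ell\in[\Lambda]$ and $i,j\in[q]$, define
\[
z^\ell_{ij}(a,b)=
\begin{cases}
\bigl(4(i+j)+1\bigr)a+2b&\text{if $F_\ell$ contains an edge between $X_i$ and $X_j$,}\\
2(i+j)\,a+b&\text{otherwise.}
\end{cases}
\]
Note that $z^\ell_{ij}=z^\ell_{ji}$. We use two further properties. Over the reals, the coefficients are
positive and their ratio is $2(i+j)+\frac12$ or $2(i+j)$, so the ratio strictly increases with $j$.
Modulo $2$, the form belonging to an edge of $F_\ell$ is $a$, and by (iii) the form belonging to an edge of
$F'_\ell$ is $b$.

\smallskip
\noindent{\em Step 3: labels.}
Let $B$ be the least power of two with $B^{2\Lambda}\ge m$. For each $\ell$ we assign a label
$\lambda_\ell\in(\Z/B\Z)^2$ to every node of $G'$; vertices inherit the labels of their nodes. We require
\begin{equation}\label{eq:align}
z^\ell_{ij}(\lambda_\ell(y))-z^\ell_{ij}(\lambda_\ell(x))\equiv0\pmod B
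\end{equation}
for every edge $xy\in F_\ell\cup F'_\ell$ with $x\in X_i$, $y\in X_j$ and $i<j$. Inner edges satisfy
\eqref{eq:align} automatically. Choose $\lambda_\ell$ uniformly among all solutions, independently for
different $\ell$.

We claim that the labels of the vertices of any one class $X$ are independent and uniform. Consider the
linear map over $\Z/B\Z$ that sends an arbitrary labeling of the nodes to the left-hand sides of
\eqref{eq:align}, together with the labels of the vertices of $X$. Modulo $2$, this map outputs the
differences of the $a$-coordinates along $F_\ell$, the differences of the $b$-coordinates along $F'_\ell$,
and both coordinates on $X$. In a forest, we may freely prescribe the differences along all edges and one
value in each tree. So by (ii) the map is surjective modulo $2$. Its matrix therefore has a square submatrix
that uses all rows and has odd determinant, and so the map is surjective modulo $B$. In particular,
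restriction to $X$ is a surjective homomorphism from the group of solutions of \eqref{eq:align} onto
$(\Z/B\Z)^{2|X|}$. This proves the claim.

Call $(\lambda_1(u),\dots,\lambda_\Lambda(u))$ the {\em full label} of $u$; it has $B^{2\Lambda}\ge m$
possible values. Put $\mu=\lceil\log m\rceil+2$. The probability that some $\mu$ vertices of one class
share a full label is at most $\binom m\mu m^{1-\mu}\le m/\mu!<1$. Fix labels for which this does not happen.
Choose indices $\iota(u)\in[\mu]$ that distinguish vertices of the same class with the same full label.

\smallskip
\noindent{\em Step 4: keys.}
From now on, view labels as elements of $\{0,\dots,B-1\}^2$ and evaluate the forms over the integers.
Number the edges of $G$ by distinct positive integers. Let $\varphi_j(u)$ be the number of the edge from $u$
to $X_j$, or $0$ if there is none. For $u\in X_i$, put
\[
k_j(u)=\bigl(z^1_{ij}(\lambda_1(u)),\ \dots,\ z^\Lambda_{ij}(\lambda_\Lambda(u)),\ \iota(u),\ \varphi_j(u)\bigr),
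\]
and let $\sigma_{ij}$ sort $X_i$ by $k_j$, breaking ties arbitrarily.

To check (K1), take distinct $u,u'\in X_i$. If their full labels agree, then $\iota$ orders them in the same
way for all $j$. Otherwise, let $\ell$ be the first index at which their labels differ, and write
$\lambda_\ell(u)-\lambda_\ell(u')=(a,b)\ne(0,0)$. The first $\ell-1$ coordinates of their keys agree for
all $j$. The difference in coordinate $\ell$ has the sign of $r_ja+b$, where $r_1<\dots<r_q$ are the ratios
from Step~2. This expression is either a nonzero constant or strictly monotone in $j$. In the latter case
it vanishes for at most one $j$, and has opposite signs before and after that $j$. However such a tie is
resolved, the pair crosses at most once.

To check (K2), fix $i<j$. The last coordinate of the keys distinguishes the edges between $X_i$ and $X_j$.
By (iii), these edges have the same active indices. The forms take values in $[0,wB)$, where $w=8q+3$. So
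coordinate $\ell$ of $k_i(y)-k_j(x)$ takes at most $2wB$ values. If $\ell$ is active, this coordinate is a
multiple of $B$ by \eqref{eq:align}, and it takes at most $2w$ values. The $\iota$-coordinate takes at most
$2\mu$ values, and the last coordinate is $0$. Since $B\le2m^{1/(2\Lambda)}$, condition (K2) holds with
\[
h=(2w)^\Lambda B^{(1-\theta)\Lambda}\cdot2\mu=O\bigl(m^{(1-\theta)/2}\log m\bigr).
\]
Lemma~\ref{lem:blocks} completes the proof.
\end{proof}

\section{Compressing Single-Crossing Elections}\label{sec:templates}
We now show that single-crossing elections have short approximate descriptions. It is convenient to work
with matrices, because the proof exchanges the roles of rows and columns.

\begin{definition}
A $0/1$ matrix is {\em separated} if its rows and its columns can be ordered so that no $2\times2$ submatrix
equals $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
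\end{definition}

This property is preserved by transposing, by taking submatrices, and by repeating rows. Such matrices
describe above--below relations between points and pseudolines; see \citet{KP} for this correspondence in
the language of ABA-free hypergraphs. We will not need the geometric picture. We identify a row with the
set of columns in which it has a $1$.

\subsection{Templates}
The following lemma is a combinatorial version of the construction of planar cuttings from simplified
levels; see \citet[Section~4.7]{matousek}. Property (iii) is what will allow us to recurse.

\begin{lemma}\label{lem:cutting}
There is an absolute constant $c\ge1$ with the following property. Let $M$ be a separated matrix with $J$
columns, and let $0<\varepsilon\le1$. Then the rows of $M$ can be partitioned into at most
$c\varepsilon^{-2}$ groups, and each group can be given four sets of columns $U,U',W,W'$, called its
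{\em corners}, so that:
\begin{itemize}
\item[(i)] $W\cap W'\subseteq A\subseteq U\cup U'$ for every row $A$ of the group;
\item[(ii)] $|(U\cup U')\setminus(W\cap W')|\le\varepsilon J$;
\item[(iii)] the corners of all groups together are the rows of a separated matrix.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A_1,A_2,\dots$ be the rows and $1,\dots,J$ the columns, in orders witnessing that $M$ is separated.
Start with the list $1,\dots,J$. For $i=1,2,\dots$, move $A_i$ to the front of the list by repeatedly
swapping a member of $A_i$ with a non-member immediately ahead of it. Two columns $j<j'$ are first swapped
for a row with entries $(0,1)$ in these columns. Swapping them back would require a later row with entries
$(1,0)$. Hence each pair is swapped at most once.

Let $P_t(h)$ be the set of the first $h$ columns of the list after $t$ swaps, where $P_t(h)=\emptyset$ for
$h\le0$ and $P_t(h)=[J]$ for $h\ge J$. Each row $A$ equals $P_t(|A|)$ for some time $t=t(A)$. All corners
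will be sets of the form $P_t(h)$, and ordering them by $t$ proves (iii). Indeed, if $j<j'$ and $P_t(h)$
contains $j'$ but not $j$, then $j'$ precedes $j$ from time $t$ onward.

Each swap changes one prefix, so there are at most $J+1+\binom J2$ distinct prefixes. If $\varepsilon J<10$,
we can therefore group equal rows together and use the row itself for all four corners. Otherwise put
$s=\lfloor\varepsilon J/5\rfloor\ge\varepsilon J/10$. A swap has {\em level} $h$ if it exchanges positions
$h$ and $h+1$. Choose a residue class modulo $s$ whose levels carry at most $J^2/(2s)$ swaps, and call its
members {\em marked}.

For each marked $h$ with $-s<h\le J$, split time greedily into maximal intervals, each containing at most $s$
swaps at levels $h-s$ and $h+2s$. Each marked level is used for at most two values of $h$. So the total
number of intervals is at most $J/s+2+J^2/s^2=O(\varepsilon^{-2})$. Group the rows $A$ according to the
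marked $h$ with $h\le|A|<h+s$ and the interval $[t_1,t_2]$ for $h$ that contains $t(A)$. Put
\[
U=P_{t_1}(h+2s),\quad U'=P_{t_2}(h+2s),\quad W=P_{t_1}(h-s),\quad W'=P_{t_2}(h-s).
\]
Then $|U'\setminus U|\le s$ and $|W'\setminus W|\le s$.

Suppose $j\notin U\cup U'$. Then $h+2s<J$, so $|U\cap U'|\ge h+s>|A|$. All members of $U\cap U'$ precede $j$
at times $t_1$ and $t_2$, and hence at time $t(A)$. Thus $j\notin A$. Now suppose $j\in W\cap W'$. Then
$h>s$, so $|W\cup W'|\le h\le|A|$. Column $j$ precedes every column outside $W\cup W'$ at times $t_1$ and
$t_2$, and hence at time $t(A)$. Thus $j\in A$. This proves (i). Finally, $|U\cup U'|\le h+3s$ and
$|W\cap W'|\ge h-2s$, so the set in (ii) has at most $5s\le\varepsilon J$ elements.
\end{proof}

\begin{definition}
A {\em template} is a matrix over $\{0,1,*\}$. A template $S$ {\em $\varepsilon$-fits} a $0/1$ matrix $M$ if
there are maps $f$ and $g$, from the rows and columns of $M$ to the rows and columns of $S$ respectively,
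such that $S[f(i),g(j)]\in\{M[i,j],*\}$ for all $i,j$, and $S[f(i),g(j)]=*$ for at most an
$\varepsilon$-fraction of the pairs $(i,j)$.
\end{definition}

A template may leave entries unknown, but it never gives a wrong value. This matters for sparse graphs:
a small fraction of errors in unknown places could hide all the edges.

\begin{theorem}\label{thm:templates}
For every $\gamma>0$ there is a constant $K$ such that for each $0<\varepsilon<1$ there is a family
$\calS_\varepsilon$ of at most $2^{K\varepsilon^{-2-\gamma}}$ templates with the following properties.
Each template has at most $4c\varepsilon^{-2}$ rows and at most $K\varepsilon^{-2-\gamma}$ columns, and every
separated matrix is $\varepsilon$-fitted by one of them.
\end{theorem}
\begin{proof}
For $\varepsilon\ge1$, let $\calS_\varepsilon$ consist of the $1\times1$ template $(*)$, which
$\varepsilon$-fits every matrix. Choose a constant $L>8$ with $(L/8)^{2+\gamma}\ge2cL^2$. For
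$\varepsilon<1$ we construct $\calS_\varepsilon$ from $\calS_{\varepsilon'}$, where
$\varepsilon'=L\varepsilon/8$.

Let $M$ be a separated $k\times J$ matrix. Apply Lemma~\ref{lem:cutting} with parameter $\varepsilon/2$,
obtaining at most $4c\varepsilon^{-2}$ groups. Replace each row of $M$ by the four corners of its group.
The result is a separated $4k\times J$ matrix $D$.

Next, apply Lemma~\ref{lem:cutting} to the transpose of $D$ with parameter $1/L$. This partitions the columns
into at most $cL^2$ sets $P$ such that at most $4k/L$ rows of $D$ are nonconstant on each $P$. For each $P$,
choose a template $S_P\in\calS_{\varepsilon'}$ that $\varepsilon'$-fits the submatrix formed by these rows
and the columns in $P$. If there are no such rows, any template will do.

Describe each row of $D$ by one {\em pointer} for each $P$: its value on $P$ if it is constant there, and
its assigned row of $S_P$ otherwise. Together with the column maps, the pointers determine each entry of $D$
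either correctly or as $*$. The number of stars is at most
\[
\sum_P\varepsilon'\cdot\frac{4k}{L}\cdot|P|=\frac{\varepsilon kJ}{2}.
\]
Each corner of a group appears in $D$ once for each row of that group. Give all these copies the pointers of
a copy with the fewest stars. This does not increase the number of stars.

We now define a template $S$. Its rows are the groups, and its columns form the disjoint union of the column
sets of the templates $S_P$. The pointers give each corner a value in $\{0,1,*\}$ in every column of $S$. The
entry of a group in a column is $1$ if $W$ and $W'$ both have value $1$; failing that, it is $0$ if $U$ and
$U'$ both have value $0$; in all other cases it is $*$. Map the rows of $M$ to their groups, and map the
columns in $P$ as in the fit of $S_P$. By Lemma~\ref{lem:cutting}(i), no entry of $M$ receives a wrong value.
An entry receives $*$ only if one of the four corners has a star in that column, or the column lies in
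$(U\cup U')\setminus(W\cap W')$. Each of these cases accounts for at most $\varepsilon kJ/2$ entries. Hence $S$
$\varepsilon$-fits $M$.

Let $\calS_\varepsilon$ consist of all templates obtained in this way. Let
$\alpha(\varepsilon)=\log|\calS_\varepsilon|$, and let $\beta(\varepsilon)$ be the largest number of columns
of a member of $\calS_\varepsilon$. The template $S$ is determined by the list of templates $S_P$ and by
$O(\varepsilon^{-2})$ pointers, each with $O(\varepsilon^{-2})$ possible values; here the constants depend on
$\gamma$. Since $\varepsilon^{-2}\log(2/\varepsilon)=O(\varepsilon^{-2-\gamma})$, we get
\[
\alpha(\varepsilon)\le cL^2\,\alpha(L\varepsilon/8)+O(\varepsilon^{-2-\gamma}),
\qquad
\beta(\varepsilon)\le cL^2\,\beta(L\varepsilon/8).
\]
For arguments at least $1$ we have $\alpha=0$ and $\beta=1$. As $cL^2\le\frac12(L/8)^{2+\gamma}$, unrolling
the recurrences gives $\alpha(\varepsilon)=O(\varepsilon^{-2-\gamma})\sum_{i\ge0}2^{-i}$ and
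$\beta(\varepsilon)\le cL^2\varepsilon^{-2-\gamma}$.
\end{proof}

\subsection{From Templates to Graphs}
Consider an election with $m$ candidates and $n$ voters that implements $G$. Let $1/m\le\varepsilon\le1$ and
$h=\lceil\varepsilon m\rceil$. The {\em thresholds} are the multiples of $h$ in $[m]$. The
{\em threshold matrix} $T$ has a row for each candidate $u$ and a column $(t,y)$ for each voter $t$ and
threshold $y$. The corresponding entry is $1$ exactly when $\pos_t(u)\le y$. Thus $T$ has at most
$n/\varepsilon$ columns. A {\em sketch} of the election is a matrix obtained from $T$ by replacing at most
$mn$ entries by stars.

\begin{lemma}\label{lem:sketch}
\leavevmode
\begin{itemize}
\item[(a)] The rows of $T$ indexed by an independent set of $G$ form a separated matrix.
\item[(b)] From a sketch alone, one can identify a set of at most $16\varepsilon nm^2$ {\em undecided} pairs
of candidates, and determine for every other pair whether it is an edge of $G$.
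\end{itemize}
\end{lemma}
\begin{proof}
(a) Order the rows as in $v_1$, and the columns by nondecreasing $t$. Suppose the forbidden submatrix occurs
in rows $u,u'$ and columns $(t,y),(t',y')$, listed in order. Then $u$ is above $u'$ in $v_1$, below $u'$ in
$v_t$, and above $u'$ in $v_{t'}$. Hence $1<t<t'$, and $uu'$ is an edge.

(b) Let $I(u,t)$ be the interval of positions that are compatible with the unstarred entries of row $u$ for
voter $t$. It contains $\pos_t(u)$. If $\sigma$ of that row's entries for voter $t$ are stars, then
$|I(u,t)|\le(\sigma+1)h$. Consequently
\[
\sum_{u,t}|I(u,t)|\le2mnh\le4\varepsilon nm^2 .
\]
Declare $\{u,u'\}$ undecided if $I(u,t)\cap I(u',t)\ne\emptyset$ for some $t$. Charge such a pair to the
longer of these two intervals, say $I(u,t)$. Then $|\pos_t(u)-\pos_t(u')|<2|I(u,t)|$, so $I(u,t)$ is charged
at most $4|I(u,t)|$ times. This gives the bound. For every other pair, the intervals determine its order in
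every vote, and hence the number of times it crosses.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Fixed Degree}

\begin{theorem}\label{thm:regular}
Fix $d\ge5$ and $0<\delta<\frac12-\frac2d$. With high probability, a uniformly random $d$-regular graph $G$
on $m$ vertices, with $dm$ even, satisfies $\imp(G)>m^{1/2-2/d-\delta}$.
\end{theorem}
\begin{proof}
Choose $\gamma>0$ with $1/(2+\gamma)\ge1/2-\delta/2$. Put $\varepsilon=m^{-1/(2+\gamma)}$ and
$n=\lfloor m^{1/2-2/d-\delta}\rfloor$. Then
\[
\varepsilon^{-2-\gamma}=m,\qquad \varepsilon n\le m^{-2/d-\delta/2},\qquad n/\varepsilon\le m^{1-2/d}.
\]
We count the $d$-regular graphs on $[m]$ that can be implemented with $n$ voters.

Given such a graph and an implementation, partition the vertices into $d+1$ independent sets. By
Lemma~\ref{lem:sketch}(a) and Theorem~\ref{thm:templates}, the rows of $T$ belonging to each set are
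$\varepsilon$-fitted by a member of $\calS_\varepsilon$. Together, these fits have at most
$\varepsilon\cdot m\cdot n/\varepsilon=mn$ stars, so they give a sketch. It is determined by:
\begin{itemize}
\item the partition, with at most $(d+1)^m$ choices;
\item the templates, with at most $2^{(d+1)Km}$ choices;
\item the row maps, with at most $(4c\varepsilon^{-2})^m\le(4cm)^m$ choices;
\item the column maps, with at most $(Km)^{(d+1)n/\varepsilon}=2^{o(m)}$ choices.
\end{itemize}
Hence at most $2^{O(m)}m^m$ sketches arise.

By Lemma~\ref{lem:sketch}(b), the graph is determined by its sketch and by a choice of at most $dm/2$ edges
among at most $w=16m^{2-2/d-\delta/2}$ undecided pairs. For large $m$ we have $w\ge dm/2$, so there are at
most $(2\mathrm ew/(dm))^{dm/2}$ such choices. The number of graphs is therefore at most
\[
2^{O(m)}\,m^m\,\bigl(m^{1-2/d-\delta/2}\bigr)^{dm/2}=2^{O(m)}\,m^{dm/2-\delta dm/4}.
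\]
By (F3), this is a vanishing fraction of all $d$-regular graphs on $[m]$.
\end{proof}

\subsection{Growing Degree}
When the degree is a power of $m$, using one template for each color class is too expensive. We first cut the
election into cells that involve few candidates, and then color each cell separately. As usual, $G(m,p)$
is the random graph on $[m]$ in which each pair is an edge independently with probability $p$.

\begin{theorem}\label{thm:gnp}
Fix $0<\gamma<1/6$. Uniformly for $m^{\gamma-1}\le p\le1/4$, the graph $G=G(m,p)$ satisfies
$\imp(G)>m^{1-3\gamma}\sqrt p$ with high probability.
\end{theorem}
\begin{proof}
By Markov's inequality, the number $Z$ of edges among $k$ given pairs satisfies
\begin{equation}\label{eq:tail}
\Pr[Z\ge x]\le(1+p)^k2^{-x}\le2^{2pk-x}.
\end{equation}
Union bounds over vertex sets and over pairs of votes show that, with high probability:
\begin{itemize}
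\item[(P1)] every vertex set $Y$ spans at most $p|Y|^2+2|Y|\log m$ edges;
\item[(P2)] whenever two votes disagree on $k$ pairs, at most $k/2+3m\log m$ of these pairs are edges.
\end{itemize}
Put
\[
n=\lfloor m^{1-3\gamma}\sqrt p\rfloor,\qquad \varepsilon=m^{2\gamma-1}/\sqrt p,\qquad H=\lceil m^\gamma/p\rceil .
\]
Then $1/m\le\varepsilon\le1$, $\varepsilon n\le m^{-\gamma}$, and $n,H\le m$. We show that every $n$-voter
election implementing a graph with (P1) and (P2) has a sketch that can be encoded with $o(pm^2)$ bits.

\smallskip
\noindent{\em Step 1: cells.}
Let $X$ be the total number of crossings in the election. Non-edges cross at most once, so (P2) gives
$X\le m^2/2+X/2+3nm\log m$. Thus $X=O(m^2\log m)$.

Let $\Top_t(y)=\{u:\pos_t(u)\le y\}$ for $y\in\Z$, and let
$\Delta_t(y)=|\Top_t(y)\mathbin{\triangle}\Top_{t+1}(y)|$. We have
\[
\sum_{t,y}\Delta_t(y)=\sum_{t,u}|\pos_t(u)-\pos_{t+1}(u)|\le2X .
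\]
Choose a residue class of values $y$ modulo $H$ that contributes at most $2X/H$ to this sum. A {\em band} is
an interval $(y,y+H]$ that meets $[m]$, with $y$ in this class. There are at most $3m/H$ bands. For a given
band, let the cost of step $t$ be $\Delta_t(y)+\Delta_t(y+H)$. Split the voters greedily into maximal
intervals whose internal steps cost at most $H$ in total. A band together with one of its intervals is a
{\em cell}. Each interval except the last, together with the following step, costs more than $H$. So the
number of cells is at most
\[
3m/H+4X/H^2=O\bigl((m/H)^2\log m\bigr).
\]
Each column of $T$ belongs to exactly one cell.

For a cell with band $(y,y+H]$ and voter interval $I$, put
\[
A=\bigcap_{t\in I}\Top_t(y),\qquad A'=\bigcup_{t\in I}\Top_t(y+H),\qquad Y=A'\setminus A .
\]
The cost bound gives $|Y|\le2H$. On the columns of the cell, the rows in $A$ are identically $1$ and the
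rows outside $A'$ are identically $0$.

\smallskip
\noindent{\em Step 2: templates.}
By (P1), every subgraph of $G[Y]$ has average degree at most $4pH+4\log m$. Hence $Y$ can be partitioned into
$O(m^\gamma)$ independent sets. The submatrix of $T$ formed by one such set and the columns of the cell is
separated. Fit it by a member of $\calS_{\varepsilon'}$, where $\varepsilon'=\varepsilon m/(2H)$, using the
template $(*)$ if $\varepsilon'\ge1$. Over all cells, this produces at most
$\varepsilon'\cdot2H\cdot n/\varepsilon=mn$ stars, so we obtain a sketch.

\smallskip
\noindent{\em Step 3: encoding.}
Since $1/\varepsilon'\le2m$, all templates used have $m^{O(1)}$ rows and columns. Note also that
$\varepsilon^{-2}=pm^{2-4\gamma}$ and $m^2/H\le pm^{2-\gamma}$. We record the following data.
\begin{itemize}
\item The first vote, the residue class, and all triples $(t,y,u)$ with $y$ in this class and
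$u\in\Top_t(y)\mathbin{\triangle}\Top_{t+1}(y)$. These determine the cells and their sets $A$, $A'$ and $Y$.
They take $O((m+X/H)\log m)=O(pm^{2-\gamma}\log^2m)$ bits.
\item For each cell and each $u\in Y$, its independent set and its template row. This takes
$O((m/H)^2\log m\cdot H\log m)=O(pm^{2-\gamma}\log^2m)$ bits.
\item The templates. Each nontrivial one takes
$O((\varepsilon')^{-2-\gamma})=O(\varepsilon^{-2}(H/m)^2m^\gamma)$ bits, and trivial ones take none. The total
is $O(\varepsilon^{-2}m^{2\gamma}\log m)=O(pm^{2-2\gamma}\log m)$ bits.
\item The column maps. They take $O(m^\gamma(n/\varepsilon)\log m)=O(pm^{2-4\gamma}\log m)$ bits.
\end{itemize}
So only $2^{o(pm^2)}$ sketches arise. By Lemma~\ref{lem:sketch}(b), each leaves at most $16m^{2-\gamma}$ pairs
undecided, and so for large $m$ it prescribes the status of at least $m^2/4$ pairs. The probability that
$G(m,p)$ agrees with a given sketch is thus at most $(1-p)^{m^2/4}\le\mathrm e^{-pm^2/4}$. A union bound
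over the sketches finishes the proof.
\end{proof}

\subsection{Putting the Bounds Together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:four}. Part (b) follows from Theorems~\ref{thm:upper}
and~\ref{thm:regular}. If $dm$ is odd, we bound $N(m,d)$ from below using a regular graph on $m-1$ vertices
and an isolated vertex.

For (c), the bound $O(\sqrt{dm})$ is Proposition~\ref{prop:sqrt}. We may assume $\delta<1/2$. Put
$d_0=\lceil4/\delta\rceil$. The finitely many cases $4\le d\le d_0$ follow from (a) and (b). For $d>d_0$ we
have $2/d\le\delta/2$, so Proposition~\ref{prop:sqrt} gives the upper bound. It remains to show
$N(m,d)\ge\sqrt d\,m^{1/2-\delta}$ for $d>d_0$ and large $m$.

If $d\le m^{\delta/2}$, then (b) gives
$N(m,d)\ge N(m,d_0)\ge m^{1/2-\delta/2-o(1)}\ge\sqrt d\,m^{1/2-\delta}$.
If $d>m^{\delta/2}$, apply Theorem~\ref{thm:gnp} with $p=d/(4m)$ and $\gamma=\delta/4$. By \eqref{eq:tail},
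the maximum degree of $G(m,p)$ exceeds $d$ with probability at most $m2^{-d/2}=o(1)$. Hence
$N(m,d)\ge\frac12\sqrt d\,m^{1/2-3\delta/4}\ge\sqrt d\,m^{1/2-\delta}$.
\end{proof}

\section{Conclusions}
We have found the exponent of the number of voters needed for single-crossing implementation, for every
bound on the maximum degree. If each candidate belongs to at most four multi-crossing pairs, then an
electorate of constant size can produce any pattern of such pairs. With five per candidate, a typical
pattern needs $m^{1/10+o(1)}$ voters.

Several questions remain open. First, our upper and lower bounds differ by a factor of $m^{o(1)}$, and we do
not know whether $N(m,d)=\Theta(m^{1/2-2/d})$ for fixed $d\ge5$. A natural first step would be to replace
the factor $\varepsilon^{-\gamma}$ in Theorem~\ref{thm:templates} by a power of $\log(1/\varepsilon)$. Second,
our lower bounds come from counting, and it would be interesting to find explicit graphs of bounded degree
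that need polynomially many voters. Finally, the construction in Theorem~\ref{thm:upper} relies on the degree
bound to keep the number of blocks constant. It does not tell us how many voters are needed for sparse
classes of unbounded degree, such as planar graphs.

\end{document}
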